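# The information capacity of natural selection in asexual populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection leaves a record of past environments in the genome, and a population pays for this record in lost growth. McGee et al. (2022) showed that information gain never exceeds mismatch load. We ask what the best bound is once the fitness matrix is given. We study infinite asexual populations with arbitrary environment-independent mutation. Information is the mutual information between one genome and the environmental history, and load is lost log growth. Optimizing over genetic systems and environmental statistics, we find the exact minimum load per bit for every positive fitness matrix. It exceeds Kimura's value whenever one type is strictly best in all conditions. If environments are independent across generations and log fitnesses differ by at most $s$, a bit costs at least $2/s$ bits of load. We then determine the whole trade-off between load and the rate of acquisition, to within $s^2/8$ nats per generation, for every positive matrix. We solve it exactly for two types, and for Gaussian stabilizing selection on a compact convex trait space, where the top rate is the logarithm of the maximum diversity of that space. The general problem contains the Shannon capacity of graphs as a limit.

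---

A genome is a partial record of the environments that its ancestors survived. Selection writes this record by removing lineages that were poorly matched to those environments. Following Haldane (1957), Kimura (1961) found that an allele substitution costs one halving of population growth for each bit acquired.

McGee et al. (2022) extended this accounting to changing environments. They described evolution as a population versus environment game, specified by the fitness of each type in each condition, and proved that information gain is at most the mismatch load (their Corollary 4.3). They identified *adaptive* information with the mutual information between genotype and environmental history (their Appendix B.2.3). This is at most the expected information gain, so it obeys the same bound. The bound is the same for every game. It does not say which games allow information to be bought at Kimura's price, or how quickly.

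Other work approaches these questions from different sides. Worden (1995) proposed a speed limit set by the overall intensity of selection. Hledík et al. (2022) bounded information accumulation in finite populations, including sexual ones, by population size times a cost of selection. Watkins (2008) treated selective breeding as a communication channel and calculated how much information can be maintained against mutation. Donaldson-Matasci et al. (2010) and Rivoire and Leibler (2011) studied the growth that information makes possible. To our knowledge, the optimal relation among information, load and time for a given fitness matrix has not been determined.

Here we prove lower bounds on load that hold for every finite duration, and we construct populations that approach them. We first find the minimum price of a bit and then the maximum rate at which bits can be bought. Finally, we give examples that show what an exact solution for all games would have to contain.

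## Natural selection as a channel from environments to genomes

A game has $n$ types and $m$ conditions. Type $i$ has relative fitness $w_{ij}$ in condition $j$, with $\max_i w_{ij}=1$. Fitnesses are positive except in Theorem 6(b). The loss is $\ell_{ij}=-\log w_{ij}$, and $s=\max_{i,j}\ell_{ij}>0$. Logarithms are natural. The environment in generation $t$ is a distribution $x^t$ over conditions, in which type $i$ has fitness $w_i(x^t)=\sum_j x^t_jw_{ij}$.

A population of $n$ fixed types can hold at most $\log n$ nats. To separate the limits of selection from those of storage, we allow many genotypes to express each type. A **scenario** of length $T$ consists of:

- a finite set of genotypes with initial frequencies $p^0$;
- for each generation $t$, a map $\phi_t$ from genotypes to types and a stochastic mutation matrix $M_t$;
- a random environmental history $E=(x^1,\dots,x^T)$ taking finitely many values.

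None of $p^0$, $\phi_t$ and $M_t$ depends on $E$. Frequencies follow replicator dynamics with mutation:

$$
p^t(g')=\frac1{\bar w_t}\sum_g p^{t-1}(g)\,w_{\phi_t(g)}(x^t)\,M_t(g,g'),\tag{1}
$$

where $\bar w_t$ is the mean fitness. The model of McGee et al. (their Appendix C.2.4) is the case in which genotypes are types and there is no mutation. A changing map $\phi_t$ describes, for example, a genome in which different loci are exposed to selection in different generations.

Let $g$ be drawn from $p^T$. The **information** and **load** of the scenario are

$$
I=I(g;E),\qquad L=-\mathbb E\sum_{t=1}^T\log\bar w_t.\tag{2}
$$

Thus $L$ is the expected log growth lost relative to a population that is always perfectly matched. The expected mismatch load $L_{\rm mis}$ of McGee et al. sums the mean loss instead of $-\log\bar w_t$. Convexity of $e^{-\ell}$ on $[0,s]$ gives

$$
\frac{1-e^{-s}}{s}\,L_{\rm mis}\le L\le L_{\rm mis}.\tag{3}
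$$

All our lower bounds on $L$ therefore hold for $L_{\rm mis}$. Our sharpness statements concern $L$. The two loads agree in the weak-selection limit used in their main text.

The best possible bound for a game is the function

$$
C(\lambda)=\sup\{I/T:\ \text{scenarios of any length }T\text{ with }L\le\lambda T\}.\tag{4}
$$

We call $C(\infty)$ the **capacity** of the game. No expenditure of load yields more than $T\,C(\infty)$ nats in $T$ generations.

**Proposition 1.** (Appendix A) *The function $C$ is nondecreasing, concave and continuous, and $0\le C(\lambda)\le\min\{\lambda,\log n\}$. It is unchanged if we allow only scenarios with no mutation and a single condition in each generation.*

The inequality $C(\lambda)\le\lambda$ is Kimura's price. We now determine how far it can be improved.

## The price of a bit

Let $a_i=\min_j\ell_{ij}$ and $b_i=\max_j\ell_{ij}$ be the smallest and largest losses of type $i$, and set

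$$
\eta=\max_{i:\,b_i>0}\left(1-\frac{a_i}{b_i}\right).\tag{5}
$$

**Theorem 1.** (Appendix B.1) *Every scenario satisfies $I\le\eta L$. For every game this constant is optimal: $C(\lambda)/\lambda\to\eta$ as $\lambda\to0$.*

A loss that a type suffers in every condition costs growth but says nothing about which condition occurred. If one type is strictly best in all conditions, then $\eta<1$.

This is the setting of the *Escherichia coli* competitions of McGee et al., where growth rates fluctuated but the best strain did not change. As an illustration, suppose the selection coefficient against a mutant ranges from $0.08$ to $0.12$. Then each bit about the history of those fluctuations costs at least three bits of load.

The price is higher still when the environment changes much faster than selection can respond.

**Theorem 2.** (Appendix B.2) *Suppose the generations are divided into fixed epochs of length at most $\tau$, and the environments of different epochs are independent. Then*

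$$
I\le\left(1-\frac{s\tau}{e^{s\tau}-1}\right)L\le\frac{s\tau}{2}\,L.\tag{6}
$$

*The first constant is optimal among bounds that depend only on $s$ and $\tau$, even for two fixed types without mutation.*

With $s=0.01$ and independent generations, each bit requires at least 200 bits of load, whatever the genetic system.

## The rate of information acquisition under weak selection

Let $\mu$ be a joint distribution of types and conditions, with marginals $\alpha$ and $\beta$. Define

$$
\ell(\mu)=\sum_{i,j}\mu_{ij}\ell_{ij},\qquad V(\mu)=\ell(\alpha\otimes\beta)-\ell(\mu).
$$

The quantity $V(\mu)$ is the value of the matching: the log fitness that would be lost if types were shuffled among conditions. Let $\mathcal K$ be the convex hull of the points $(\ell(\mu),V(\mu))$, and put

$$
C_0(\lambda)=\max_{(a,v)\in\mathcal K}\ \min\{v,\ \lambda-a\}.\tag{7}
$$

**Theorem 3.** (Appendix C.1) *For every game and every $\lambda\ge0$,*

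$$
C_0(\lambda)-\frac{s^2}{8}\le C(\lambda)\le C_0(\lambda).\tag{8}
$$

Multiplying all losses and $\lambda$ by $\varepsilon$ multiplies $C_0$ by $\varepsilon$ and the error term by $\varepsilon^2$. Equation 7 is therefore the exact trade-off in the weak-selection limit, for every game.

Its two constraints concern the ancestors of the sampled individual. Information cannot accumulate faster than the value $v$ of their match to the conditions they met. In addition, the loss $a$ that they themselves suffered is deducted from the load before any information is bought.

## Exact trade-offs at any strength of selection

### Two types

Let $\sigma_j=\log(w_{1j}/w_{2j})$, with smallest value $\sigma_-$ and largest value $\sigma_+$. Label the types so that $\sigma_+\ge0$. Then $a_2=\max\{\sigma_-,0\}$. Put $\rho=e^{-(\sigma_+-\sigma_-)/2}$, and for $0\le u\le1$ define

$$
\kappa=1+2\rho u+u^2,\qquad f=\frac{u(u+\rho)}{\kappa},
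$$

$$
r=(1-f)\log\frac{\kappa}{(1+\rho u)^2}+f\log\frac{\kappa}{(u+\rho)^2}.\tag{9}
$$

**Theorem 4.** (Appendix C.3) *In every game with two types, $C(r+a_2f)=r$ for all $u\in[0,1]$. At and beyond the load corresponding to $u=1$,*

$$
C(\lambda)=C(\infty)=\log\frac{2}{1+\rho}.\tag{10}
$$

The load $r+a_2f$ is continuous in $u$ and vanishes at $u=0$, so this determines all of $C$. If each type is best in some condition, then $a_2=0$, and information can be bought at Kimura's price all the way up to capacity. In the earlier example, with coefficients between $0.08$ and $0.12$, the capacity is about one bit per 70 generations.

For two conditions, a known bound on the leakage of differentially private channels (Barthe and Köpf 2011) can be applied to the channel in Lemma 1 below. It gives $\log[2/(1+\rho^2)]$, which is twice the true capacity in the weak-selection limit.

### Stabilizing selection

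Now let types and conditions be points of one trait space $S$, so that a condition specifies the optimal trait. Define

$$
D_{\max}=\sup_\pi\Big(\sum_{i,j}\pi_i\pi_jw_{ij}\Big)^{-1},\tag{11}
$$

where $\pi$ ranges over finitely supported distributions on $S$. This is the *maximum diversity* of Leinster and Meckes (2016), an effective number of species, with fitness serving as the measure of similarity.

**Theorem 5.** (Appendix C.4) *Suppose that either*

*(a) $S$ is finite, $\ell$ is a metric, and $(w_{ij})$ is positive semidefinite; or*

*(b) $S\subset\mathbb R^d$ is compact and convex, $\ell_{ij}=\|i-j\|^2/2$, and each scenario uses finitely many points of $S$.*

*Then $C(\lambda)=\min\{\lambda,\log D_{\max}\}$.*

Case (a) includes multiples of Euclidean and Hamming distance. Case (b) is Fisher's geometric model with a moving optimum. In both, $D_{\max}$ is the effective number of environments that selection can distinguish per generation.

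## What a general solution would have to contain

The largest rate available at Kimura's price is $\lambda^*=\max\{\lambda:C(\lambda)=\lambda\}$.

For a graph $H$, let $H^k$ be its $k$th strong power, in which two distinct sequences are adjacent if their entries are equal or adjacent at every position. Its Shannon capacity is $\Theta(H)=\sup_k\operatorname{ind}(H^k)^{1/k}$, where $\operatorname{ind}$ is the size of the largest independent set (Shannon 1956).

**Theorem 6.** (Appendix D)

*(a) Let types and conditions be the vertices of $H$. Set $w_{ii}=1$, set $w_{ij}=1-\varepsilon$ for adjacent vertices, and set $w_{ij}=\varepsilon$ otherwise. Then $\lambda^*\to\log\Theta(H)$ as $\varepsilon\to0$.*

*(b) Allow fitnesses in $\{0,1\}$, and admit only histories that the population survives. For every $K$ there are games $w$ and $w'$ such that the two-trait game with fitnesses $w_{ij}w'_{i'j'}$ has capacity greater than $K$ times the sum of their capacities.*

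Knowing exactly where Kimura's price is attainable in all positive games would thus give the Shannon capacity of every graph. For the pentagon, the limit in (a) is $\frac12\log5$ (Lovász 1979). Part (b) adapts a construction of Alon (1998). It shows that capacity cannot in general be estimated trait by trait, even when fitness is multiplicative across traits.

## Discussion

The inequality between information and load uses nothing about the game. Once the game is specified, it can be replaced by the curve $C$, whose initial slope is $\eta$ and whose height is the capacity.

The higher prices in Theorems 1 and 2 concern load. They do not extend to regret, the cost relative to the best genotype. At every rate below capacity, Appendix A gives populations of $N$ equally frequent genotypes that acquire $(1-o(1))\log N$ nats. Such a population grows at least $1/N$ times as much as a pure population of its best genotype. One bit of regret per bit, measured by the log ratio of lineage sizes, is therefore attainable up to capacity.

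Our rate-optimal constructions use very many genotypes and environmental histories chosen to suit them. They show that the bounds cannot be improved without further assumptions, and they do not suggest that natural populations come close. The bounds themselves assume an infinite, well-mixed asexual population in which the environment affects inheritance only through selection. We have not established them under drift or recombination.

## Appendix A: Lineages and codes

For a type sequence $y\in[n]^T$ and a condition sequence $z\in[m]^T$, write $w(y,z)=\prod_tw_{y_tz_t}$ and $\ell(y,z)=-\log w(y,z)$. We use data processing, Fano's inequality and the method of types (Cover and Thomas 2006). We also use that, for every distribution $Q'$,

$$
I(Y;Z)\le\mathbb E\log\frac{P(Y\mid Z)}{Q'(Y)},\tag{A1}
$$

since the difference between the two sides is $D(P_Y\|Q')$.

### A.1 The ancestral lineage

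We follow the sampled individual's ancestry, as in Leibler and Kussell (2010) and Kobayashi and Sughiyama (2015).

**Lemma 1.** *For every scenario there are a distribution $Q$ on $[n]^T$ and random sequences $(Y,Z)$ with*

$$
P(y\mid z)=\frac{Q(y)w(y,z)}{\Gamma(z)},\qquad\Gamma(z)=\sum_yQ(y)w(y,z),\tag{A2}
$$

*such that $J=I(Y;Z)$ and $A=\mathbb E\,\ell(Y,Z)$ satisfy*

$$
I\le J,\qquad J+A\le L.\tag{A3}
$$

*Proof.* For a genotype path $\gamma=(g_0,\dots,g_T)$, put
$$P_0(\gamma)=p^0(g_0)\prod_tM_t(g_{t-1},g_t),\qquad y(\gamma)_t=\phi_t(g_{t-1}).$$
Let $Q$ be the law of $y(\gamma)$ under $P_0$. Put $x_E(z)=\prod_tx^t_{z_t}$ and $\Gamma_E=\prod_t\bar w_t$. Iterating Equation 1 shows that

$$
P(\gamma,z\mid E)=\frac{P_0(\gamma)\,x_E(z)\,w(y(\gamma),z)}{\Gamma_E}
$$

is a probability distribution under which $g_T$ has law $p^T$.

Let $Y=y(\gamma)$. Given $(E,Z)$, its law is A2. Given $(E,Z,Y)$, the path has law $P_0(\cdot\mid Y)$. Hence $E\to Z\to Y\to g_T$ is a Markov chain, and $I\le J$.

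Next, $P(z\mid E)=x_E(z)\Gamma(z)/\Gamma_E$. Its divergence from $x_E$ is nonnegative, so $\mathbb E[\log\Gamma(Z)\mid E]\ge\log\Gamma_E$. By A2 and A1,

$$
L\ge-\mathbb E\log\Gamma(Z)=A+\mathbb E\log\frac{P(Y\mid Z)}{Q(Y)}\ge A+J.\qquad\square
$$

The proof does not use the normalization $\max_iw_{ij}=1$. It also allows zero fitnesses, provided $\Gamma_E>0$. We keep the notation of Lemma 1 throughout the appendices.

### A.2 Standing variation as a code

Call a scenario *simple* if it has no mutation and a single condition in each generation. Let $C^\circ\le C$ be the supremum in Equation 4 over simple scenarios.

Two scenarios can be run in succession on independent parts of a genome, with independent histories. Their lengths, informations and loads then add. Running $T_2$ copies of a scenario of length $T_1$ and $T_1$ copies of one of length $T_2$ shows that $C$ and $C^\circ$ are midpoint concave. Both are nondecreasing, so they are concave and continuous on $(0,\infty)$.

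A best type in a constant condition has zero load. Together with Lemma 1, this gives $0\le C^\circ(\lambda)\le C(\lambda)\le\min\{\lambda,\log n\}$, and hence continuity at zero.

The next lemma uses constant-composition random coding, as in the theory of mismatched decoding (Csiszár and Narayan 1995).

**Lemma 2.** *Let $\mu$ have marginals $\alpha$ and $\beta$, and let $q$ be a distribution on types that is positive wherever $\alpha$ is. Define*

$$
R(\mu,q)=\sum_{i,j}\mu_{ij}\log\frac{q_iw_{ij}}{\alpha_i\sum_kq_kw_{kj}}.
$$

*If $0\le r\le R(\mu,q)$, then $C^\circ(r+\ell(\mu))\ge r$.*

*Proof.* By continuity we may assume that $0<r<R=R(\mu,q)$ and that $\mu$ is rational. Let $T$ grow through multiples of its denominator, and put $N=\lceil e^{rT}\rceil$.

Draw $N$ pairs $(y^g,z^g)$ independently and uniformly from the pairs of sequences with joint empirical distribution $\mu$. Genotype $g$ has initial frequency $1/N$ and expresses type $y^g_t$ in generation $t$. The history is $z^h$, where the index $h$ is uniform.

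The sequences with empirical distribution $\alpha$ have total probability at least $(T+1)^{-n}$ under $\alpha^{\otimes T}$. Therefore

$$
\Pr(y^g=y)\le(T+1)^ne^{TD(\alpha\|q)}q^{\otimes T}(y).
$$

Also $w(y^h,z^h)=e^{-T\ell(\mu)}$. For $g\ne h$, averaging over the draw gives

$$
\mathbb E\frac{w(y^g,z^h)}{w(y^h,z^h)}\le(T+1)^ne^{T[D(\alpha\|q)+\ell(\mu)]}\prod_j\Big(\sum_kq_kw_{kj}\Big)^{T\beta_j}=(T+1)^ne^{-TR}.
$$

The sum of these ratios over $g\ne h$ bounds the probability that the sampled genotype differs from $h$. For some draw, this probability is thus at most $N(T+1)^ne^{-TR}$, which tends to zero.

The sampled genotype depends on $h$ only through the history, so Fano's inequality gives $I\ge(1-o(1))\log N$. The growth of genotype $h$ alone gives $L\le\log N+T\ell(\mu)$. Continuity of $C^\circ$ completes the proof. $\square$

The *$k$-block game* has types $[n]^k$, conditions $[m]^k$ and fitnesses $w(y,z)$. A simple scenario for it is a simple scenario for the original game, $k$ times as long.

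*Proof of Proposition 1.* It remains to show that $C\le C^\circ$. Take a scenario with $L\le\lambda T$. Apply Lemma 2 to the $T$-block game, with $\mu$ the law of $(Y,Z)$ and $q=Q$. Then $R(\mu,q)=J$ and $\ell(\mu)=A$, so

$$
C^\circ(\lambda)\ge C^\circ\big((J+A)/T\big)\ge J/T\ge I/T.\qquad\square
$$

## Appendix B: Bounds on the price of a bit

### B.1 Proof of Theorem 1

Let $b(y)=\sum_tb_{y_t}$ and $Q'(y)\propto Q(y)e^{-b(y)}$. The normalizer of $Q'$ is at most $\Gamma(z)$ for every $z$. Hence A1 gives

$$
J\le\mathbb E\,b(Y)-A.
$$

Since $\ell_{ij}\ge(1-\eta)b_i$, we have $(1-\eta)\,\mathbb E\,b(Y)\le A$. It follows that $(1-\eta)J\le\eta A$, and so

$$
I\le J\le\eta(J+A)\le\eta L.
$$

For sharpness we may assume $\eta>0$. Let type $i$ attain the maximum in Equation 5, with $\ell_{ij}=a_i$ and $\ell_{ij'}=b_i$, and put $d=b_i-a_i$. Let $k$ be a best type in condition $j'$. Then $k\ne i$.

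Give $\mu$ mass $\delta$ at $(i,j)$ and mass $1-\delta$ at $(k,j')$. Take $q$ supported on $\{i,k\}$ with $q_i/q_k=\delta e^{b_i}$. Since $w_{kj}\le1$,

$$
R(\mu,q)\ge\delta\log\frac{e^d}{1+\delta e^d}+(1-\delta)\log\frac1{1-\delta^2}\ge\delta d-\delta^2e^d=:r.
$$

For small $\delta$, Lemma 2 gives $C(r+\delta a_i)\ge r$. As $\delta\to0$, the ratio $r/(r+\delta a_i)$ tends to $d/b_i=\eta$. $\square$

### B.2 Proof of Theorem 2

Regard each possible value of $x^t$ as a condition in its own right, with losses $-\log w_i(x^t)\in[0,s]$. This changes neither $I$ nor $L$, and Lemma 1 now applies with $Z=E$.

Write $Z_e$ for the part of $Z$ in epoch $e$, and $Z_{-e}$ for the rest. Let $\xi_e\in[0,s\tau]$ be the part of $\ell(Y,Z)$ incurred in that epoch. Independence and the chain rule give the leave-one-out bound (compare Raginsky et al. 2016)

$$
J=\sum_eI(Z_e;Y,Z_{<e})\le\sum_eI(Z_e;Y,Z_{-e})=\sum_eI(Z_e;Y\mid Z_{-e}).
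$$

Apply A1 conditionally on $Z_{-e}$. For $Q'$, use the distribution obtained from A2 by deleting the fitness factors of epoch $e$ and renormalizing. The ratio $P(Y\mid Z)/Q'(Y)$ equals $\exp(-\xi_e)\,\mathbb E[\exp(\xi_e)\mid Z]$.

Put $c=(\exp(s\tau)-1)/(s\tau)$. Using $\log x\le x-1$ and then convexity,

$$
I(Z_e;Y\mid Z_{-e})\le\mathbb E[\exp(\xi_e)-1-\xi_e]\le(c-1)\,\mathbb E\,\xi_e.
$$

Thus $J\le(c-1)A$, and $I\le J\le(1-1/c)(J+A)\le(1-1/c)L$. The second inequality in Equation 6 follows from

$$
\frac{x}{e^x-1}+\frac x2=\frac x2\coth\frac x2\ge1.
$$

For sharpness, take one epoch of length $\tau$ and two fixed types. With probability $\delta$, a type with initial frequency $\varepsilon$ suffers loss $s$ throughout the epoch. All other losses are zero. Let $\Gamma=1-\varepsilon(1-e^{-s\tau})$, so that $L=-\delta\log\Gamma$.

As $\delta\to0$, the ratio $I/\delta$ tends to the divergence of the selected population from the initial one. This divergence is $-\log\Gamma-s\tau\varepsilon e^{-s\tau}/\Gamma$. Letting $\varepsilon\to0$ afterwards gives $I/L\to1-1/c$. $\square$

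## Appendix C: Bounds on the rate

Let $(Y',Z')$ be an independent copy of $(Y,Z)$. On the supports of $Y$ and $Z$, define

$$
\iota(y,z)=\log\frac{P(y\mid z)}{P_Y(y)}=\log\frac{Q(y)}{P_Y(y)}-\log\Gamma(z)-\ell(y,z).\tag{C1}
$$

Then $\mathbb E\,\iota(Y,Z)=J$ and $\mathbb E\,e^{\iota(Y,Z')}=1$.

### C.1 Proof of Theorem 3

Jensen's inequality gives $\mathbb E\,\iota(Y,Z')\le0$. Let $\mu_t$ be the law of $(Y_t,Z_t)$. The first two terms on the right of C1 each depend on one argument only, so

$$
J\le\mathbb E\,\iota(Y,Z)-\mathbb E\,\iota(Y,Z')=\mathbb E\,\ell(Y,Z')-\mathbb E\,\ell(Y,Z)=\sum_tV(\mu_t).
$$

Aminian et al. (2021) use the same cancellation for Gibbs posteriors. Since $A=\sum_t\ell(\mu_t)$, the point $(a,v)=T^{-1}\sum_t(\ell(\mu_t),V(\mu_t))$ of $\mathcal K$ satisfies $I/T\le\min\{v,L/T-a\}$. This proves the upper bound.

For the lower bound, Hoeffding's lemma gives

$$
\log\sum_i\alpha_ie^{-\ell_{ij}}\le-\sum_i\alpha_i\ell_{ij}+\frac{s^2}8.
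$$

Therefore $R(\mu,\alpha)\ge V(\mu)-s^2/8$.

Write a maximizer in Equation 7 as a convex combination $(a,v)=\sum_k\theta_k(\ell(\mu_k),V(\mu_k))$. We may assume that $r=C_0(\lambda)-s^2/8$ is positive. Since $r\le v-s^2/8$, we can choose

$$
0\le r_k\le\max\{0,\,V(\mu_k)-s^2/8\}\quad\text{with}\quad\sum_k\theta_kr_k=r.
$$

Each $k$ satisfies $C(r_k+\ell(\mu_k))\ge r_k$, by Lemma 2 or because $r_k=0$. Concavity gives $C(r+a)\ge r$, and $r+a\le\lambda$. $\square$

### C.2 Exchanging the environments of two lineages

The exact results need a sharper bound. The way it factors over generations follows the positive semidefinite arguments of Jelinek (1968) and Lovász (1979).

**Lemma 3.** *Let $k$ be a symmetric positive semidefinite matrix with positive entries. Suppose $\psi$ maps type–condition pairs to its index set, and*

$$
\sqrt{\frac{w_{ij'}w_{i'j}}{w_{ij}w_{i'j'}}}\ \ge\ k\big(\psi(i,j),\psi(i',j')\big)\quad\text{for all }i,j,i',j'.\tag{C2}
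$$

*Put $U_t=\psi(Y_t,Z_t)$. Then, for every nonzero vector $\nu\ge0$,*

$$
J\le\sum_{t=1}^T\mathbb E\log\frac{\nu^\top k\nu}{\big((k\nu)_{U_t}\big)^2}.
$$

*Proof.* Let $U=(U_1,\dots,U_T)$ and $F(u)=\mathbb E[e^{\iota(Y,Z)/2}\mathbf 1\{U=u\}]$. The inequality of arithmetic and geometric means, followed by C1 and C2, gives

$$
\begin{aligned}
1&=\tfrac12\,\mathbb E\big[e^{\iota(Y,Z')}+e^{\iota(Y',Z)}\big]\\
&\ge\mathbb E\left[e^{\iota(Y,Z)/2}\,e^{\iota(Y',Z')/2}\sqrt{\frac{w(Y,Z')\,w(Y',Z)}{w(Y,Z)\,w(Y',Z')}}\,\right]\ \ge\ F^\top k^{\otimes T}F.
\end{aligned}
$$

Apply the Cauchy–Schwarz inequality for the form $k^{\otimes T}$ to $F$ and $\nu^{\otimes T}$, and then Jensen's inequality:

$$
(\nu^\top k\nu)^T\ge\Big(\mathbb E\Big[e^{\iota(Y,Z)/2}\prod_t(k\nu)_{U_t}\Big]\Big)^2\ge\exp\Big(J+2\sum_t\mathbb E\log(k\nu)_{U_t}\Big).\qquad\square
$$

### C.3 Proof of Theorem 4

Take $\psi(i,j)=i$, $k=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$ and $\nu=(1,u)$. The left side of C2 equals $1$ when $i=i'$. Otherwise it equals $e^{\pm(\sigma_{j'}-\sigma_j)/2}\ge\rho$.

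Let $f'$ be the expected fraction of generations with $Y_t=2$. Lemma 3 gives

$$
\frac JT\le(1-f')\log\frac{\kappa}{(1+\rho u)^2}+f'\log\frac{\kappa}{(u+\rho)^2}.\tag{C3}
$$

The right side is nondecreasing in $f'$, because $(1+\rho u)-(u+\rho)=(1-u)(1-\rho)\ge0$.

Suppose $L/T\le r+a_2f$. If $f'\le f$, then C3 gives $J/T\le r$. If $f'\ge f$, then $A/T\ge a_2f$, and A3 gives $J/T\le r$. Hence $C(r+a_2f)\le r$. For $u=1$, the right side of C3 equals $\log[2/(1+\rho)]$ for every $f'$, so this value bounds $C$ at every load.

For attainment, the case $u=0$ is trivial, so let $u>0$. Let conditions $j_\pm$ attain $\sigma_\pm$. Give $\mu$ mass $1-f$ at $(1,j_+)$ and mass $f$ at $(2,j_-)$, so that $\ell(\mu)=a_2f$. Take $q_2/q_1=u\,e^{(\sigma_++\sigma_-)/2}$. Using $1-f=(1+\rho u)/\kappa$,

$$
R(\mu,q)=(1-f)\log\frac1{(1-f)(1+\rho u)}+f\log\frac{u}{f(u+\rho)}=r.
$$

We have $r\ge0$, since $\kappa\ge(1+\rho u)^2\ge(u+\rho)^2$. Lemma 2 gives $C(r+a_2f)\ge r$. At $u=1$ we have $r=\log[2/(1+\rho)]$, which proves Equation 10. $\square$

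### C.4 Proof of Theorem 5

In case (a), take $\psi(i,j)=i$. Two applications of the triangle inequality give

$$
\tfrac12(\ell_{ij'}+\ell_{i'j}-\ell_{ij}-\ell_{i'j'})\le\ell_{ii'}.
$$

In case (b), take $\psi(i,j)=(i+j)/2$, which lies in $S$. Then

$$
\tfrac12(\ell_{ij'}+\ell_{i'j}-\ell_{ij}-\ell_{i'j'})=\tfrac12\langle i-i',j-j'\rangle\le\tfrac12\big\|\psi(i,j)-\psi(i',j')\big\|^2.
$$

In both cases C2 holds with $k$ the restriction of $w$ to the finitely many values that $\psi$ takes in the scenario. This matrix is positive semidefinite, by assumption in (a) and because it is a Gaussian kernel in (b).

Let the distribution $\nu$ minimize $\nu^\top k\nu$, with value $c\ge1/D_{\max}$. First-order optimality gives $(k\nu)_i\ge c$ for every $i$. Lemma 3 yields $J\le T\log(1/c)\le T\log D_{\max}$. Together with $I\le L$, this is the upper bound.

Conversely, given $\pi$, take $\mu_{ii}=\pi_i$ and $q=\pi$. Then $\ell(\mu)=0$, and by Jensen's inequality

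$$
R(\mu,q)=-\sum_j\pi_j\log(w\pi)_j\ge-\log(\pi^\top w\pi).
$$

Apply Lemma 2 and take the supremum over $\pi$. $\square$

## Appendix D: Proof of Theorem 6

Both parts use a weighted form of the random-ordering argument for independent and acyclic sets. Bunte et al. (2014) use related bounds for channels. Give each sequence $y$ with $Q(y)>0$ an independent exponential clock of rate $Q(y)$. The probability that $y$ rings first in a set $B\ni y$ is $Q(y)/Q(B)$.

### D.1 Shannon capacity

Take an independent set of size $N$ in $H^k$. In the $k$-block game, let $q$ be uniform on this set and let $\mu$ be uniform on the corresponding diagonal pairs. Then $\ell(\mu)=0$ and $R(\mu,q)\ge\log[N/(1+N\varepsilon)]$. Lemma 2 gives

$$
\lambda^*\ge\frac1k\log\frac{N}{1+N\varepsilon}.
$$

Hence $\liminf_{\varepsilon\to0}\lambda^*\ge\log\Theta(H)$.

For the converse, fix $\varepsilon<1/2$. Let $\mathcal N(y)$ consist of $y$ and its neighbours in $H^T$. The sequences that ring first in their own neighbourhoods form an independent set, so

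$$
\sum_{y:\,Q(y)>0}\frac{Q(y)}{Q(\mathcal N(y))}\le\Theta(H)^T.
$$

Let $h(y,z)$ be the Hamming distance. All fitnesses lie in $[\varepsilon,1]$, so

$$
\Gamma(z)\ge\varepsilon^{h(y,z)}\,\Gamma(y)\ge\varepsilon^{h(y,z)}(1-\varepsilon)^T\,Q(\mathcal N(y)).
$$

Also $\ell(y,z)\ge\varepsilon\,h(y,z)$ and $P(y\mid z)\le Q(y)/\Gamma(z)$. Applying A1 with $Q'(y)\propto Q(y)/Q(\mathcal N(y))$ gives

$$
J\le T\log\frac{\Theta(H)}{1-\varepsilon}+\frac{\log(1/\varepsilon)}{\varepsilon}\,A.
$$

Choose scenarios with $L/T\le\lambda^*$ and $I/T\to\lambda^*$. By A3 they have $A/T\to0$. Thus $\lambda^*\le\log[\Theta(H)/(1-\varepsilon)]$, which proves (a). $\square$

### D.2 Two traits

We first show that a game with fitnesses in $\{0,1\}$ satisfies

$$
C(\infty)\le\log\operatorname{rank}_{\mathbb F}(w)\tag{D1}
$$

over every field $\mathbb F$. This is an analogue of the rank bound of Haemers (1979).

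For each $y$ in the support of $Y$, choose $z(y)$ in the support of $Z$ to maximize $P(y\mid z)$. By A1,

$$
J\le\log\sum_yP(y\mid z(y)).
$$

Call $y$ a winner if it rings first among the sequences $y'$ with $w(y',z(y))=1$. By A2, this has probability $P(y\mid z(y))$.

List the winners $y_1,y_2,\dots$ in ringing order. Then $w(y_a,z(y_b))$ equals $1$ for $a=b$ and $0$ for $a<b$. These entries form a nonsingular triangular submatrix of $w^{\otimes T}$, so there are at most $\operatorname{rank}_{\mathbb F}(w)^T$ winners. Taking expectations proves D1.

We now use the set systems of Frankl and Wilson (1981), following Alon (1998). Fix distinct primes $p$ and $p'$. Types and conditions are the subsets of $[N]$ of size $pp'-1$. Set $w_{ij}=1$ if $|i\cap j|\equiv-1\pmod p$, and $w_{ij}=0$ otherwise. Define $w'$ in the same way using $p'$. By Lucas's theorem,

$$
w_{ij}\equiv\binom{|i\cap j|}{p-1}=\sum_{|B|=p-1}\mathbf 1\{B\subseteq i\}\,\mathbf 1\{B\subseteq j\}\pmod p.
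$$

So $w$ has rank at most $N^{p-1}$ over $\mathbb F_p$, and likewise $w'$ has rank at most $N^{p'-1}$ over $\mathbb F_{p'}$. By D1, the two capacities sum to at most $(p+p'-2)\log N$.

In the two-trait game, type $(i,i)$ survives condition $(j,j)$ exactly when $|i\cap j|\equiv-1\pmod{pp'}$, that is, when $i=j$. Start with these types at equal frequencies and choose $j$ uniformly. One generation yields

$$
I=\log\binom{N}{pp'-1}=(pp'-1)\log N-O(1)\qquad(N\to\infty).
$$

Choose the primes so that $(pp'-1)/(p+p'-2)>K$, and then take $N$ large. This proves (b). $\square$
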